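# The Exact Limit of Scalable Policy Maximization Under Network Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

When a scarce treatment spills over to neighbors, a planner who sees the network can beat random assignment. Regret guarantees in this setting typically assume that the best allocation is computed in every round. We determine how much of its value survives without that assumption. Take an Erdős–Rényi network of any density, any budget $1\ll B\ll n$, and any bounded rewards with symmetric, additive neighborhood interference. Let $v_j$ be the variance that the $j$th treated node adds to a typical reward. To leading order, in units of $\sqrt{2n\log(n/B)}$, the best allocation gains $\sqrt{B\sum_j v_j}$ and a linear-time algorithm gains $\sum_j\sqrt{v_j}$. The two formulas agree only for linear spillovers. Our main theorem shows that no stable algorithm, and no polynomial of degree $o(B\log(n/B))$, improves on the second. For Gaussian priors on sparse networks, this gives the exact leading constant of the smallest Bayesian regret available to stable policies.

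## 1 INTRODUCTION

Vaccines, coupons and information campaigns usually reach a small share of a population and affect the rest through its connections. Choosing the recipients requires learning the spillovers and then solving a combinatorial problem on the observed network.

Gleich, Laber and Volfovsky (2025) made the first task scalable. Under symmetric and additive neighborhood interference (SANIA), their Thompson sampler learns from a new network in every round. Its regret bound requires an exact solution of the second task, which they pass to Gurobi. They identify this step as the computational bottleneck and ask for optimization methods suited to interference.

One could hope that the bottleneck disappears on random networks. We show that a precise part of it remains. The last nodes of an allocation influence a nonlinear reward more than the first. An exact solver exploits this by choosing the first nodes so that unusually good last nodes exist. We prove that a solver cannot do so unless a tiny change in the network makes it replace a fixed fraction of its choices.

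We make four contributions. We compute the value of the best allocation (Theorem 1) and the value attained by a linear-time algorithm (Theorem 2). We prove that the latter cannot be improved by stable or low-degree solvers (Theorem 3, the main result). Finally, we show that Thompson sampling reaches this value after a single round of data (Theorem 4). The proof of Theorem 3 also gives a barrier for the densest subgraph problem.

## 2 BACKGROUND

**Policies under interference.** Viviano (2025) studies offline targeting. Agarwal et al. (2024), Gleich et al. (2025, 2026) and Wang et al. (2026) study the statistical cost of learning online. Kempe et al. (2003) and Shahverdikondori et al. (2026) give worst-case guarantees for submodular objectives. Akbarpour et al. (2025) compare optimal and random seeding in diffusion models.

**Barriers in random optimization.** Gamarnik and Sudan (2017) and Rahman and Virág (2017) ruled out local algorithms by exhibiting forbidden configurations of solutions. Gamarnik, Jagannath and Wein (2024) extended the method to polynomials. Wein (2022) obtained the sharp threshold for independent sets from a sequence of solutions, each contributing a few new nodes. Our ladders develop that idea.

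For spin glasses, Huang and Sellke (2025a) obtain sharp thresholds for Lipschitz algorithms from trees of solutions. Sellke (2025) reaches low-degree algorithms in the pure spherical case. From Huang and Sellke (2025b) we borrow the use of positive correlation along a reversible chain of instances.

The square-root form of our threshold appears in the continuous random energy model, where Addario-Berry and Maillard (2020) prove a query lower bound. Our algorithm is related to the incremental greedy method of Gamarnik and Li (2018) for Gaussian submatrices. Bhamidi, Gamarnik and Gong (2025) proved that method optimal among online algorithms. The solvers considered here see the entire network at once.

## 3 MODEL SETUP

In each round the agent observes an independent network $A\sim G(n,p)$ and treats a set $S$ of exactly $B$ nodes, called an *allocation*. Write $k_i(S)=\sum_{v\in S}A_{iv}$.

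### 3.1 Assumptions

**Assumption 1.** Node $i$ has mean reward $\mu_i\mathbf 1\{i\in S\}+\gamma_i(k_i(S))$. The numbers $\mu_i$ and curves $\gamma_i$ are bounded by $1$ in absolute value and do not depend on $A$.

**Assumption 2.** As $n\to\infty$, we have $B\to\infty$ and $B/n\to0$.

The curves and the density $p\in(0,1)$ may vary arbitrarily with $n$. Put
$$L=\log(n/B),\qquad \ell=BL,$$
so that there are $e^{\ell(1+o(1))}$ allocations. Since the results hold along every such sequence, they also apply, up to a small error, when a small fixed fraction of nodes is treated.

### 3.2 Gain over Random Assignment

For $0\le j\le B$, let $\gamma_{i,j}(k)=\mathbb E\,\gamma_i(k+\mathrm{Bin}(B-j,p))$. This is the expected spillover if $k$ of the first $j$ treated nodes are neighbors of $i$ and the rest are chosen blindly. For $1\le j\le B$, define
$$\Delta_{i,j}(k)=\gamma_{i,j}(k+1)-\gamma_{i,j}(k),\qquad v_j=\frac{p(1-p)}n\sum_{i=1}^n\mathbb E\,\Delta_{i,j}\big(\mathrm{Bin}(j-1,p)\big)^2 .$$
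The *gain* of a set $U$ with $|U|\le B$ is
$$\Phi(U)=\frac1{\sqrt{2n\ell}}\sum_{i=1}^n\big[\gamma_{i,|U|}(k_i(U))-\gamma_{i,0}(0)\big].$$
An allocation has total mean reward $\sum_i\gamma_{i,0}(0)+\sqrt{2n\ell}\,(\Phi(S)+o(1))$, because direct effects contribute at most $B=o(\sqrt{n\ell})$. The two constants of interest are
$$\mathrm{OPT}=\Big(\sum_{j=1}^Bv_j\Big)^{1/2},\qquad \mathrm{ALG}=\frac1{\sqrt B}\sum_{j=1}^B\sqrt{v_j}.$$

### 3.3 Stable Solvers

A *solver* maps $A$ and an independent seed $\omega$ to an allocation $S(A)$. It may know the rewards and use unlimited time. Let $A^\rho$ be obtained by resampling each pair of nodes independently with probability $\rho$. The same seed is used on $A$ and $A^\rho$.

A solver is *stable* if $|S(A)\setminus S(A^\rho)|/B\to0$ in probability for some $\rho$ with $\rho\ell\to\infty$.

This requirement is weak. With bounded mean degree and a fixed treated fraction, the number of altered edges may grow arbitrarily slowly. With bounded mean degree and $B\ge n^{2/3}$, it holds for any rule that ranks nodes by a score computed within distance $o(\log n)$, such as a graph neural network. Indeed, $\rho=n^{-1/2}$ changes only $n^{1/2+o(1)}$ scores on average.

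### 3.4 Regret

The Bayesian regret $\mathrm{Reg}(t)$ in round $t$ is the expected difference between the total reward of the best allocation and that of the chosen one.

## 4 SCALABLE MAXIMIZATION AND ITS LIMIT

### 4.1 Staged Greedy Algorithm

The algorithm values one more treated neighbor as if the remaining budget were spent at random.

> **Algorithm 1** (integer parameter $K\ge2$).
>
> 1. Set $m=\lfloor n/\ell\rfloor$, $a=\lfloor B/K^2\rfloor$ and $J=(K^2-K)a$. Fix disjoint pools $P_1,\dots,P_B$ of $m$ nodes each, with union $P$. Start with $U=\emptyset$.
> 2. For $j=0,a,\dots,J-a$:
>    - Give node $i$ weight $\Delta_{i,j+1}(k_i(U))$ if $i\notin P$, and weight $0$ otherwise.
>    - In each of $P_{j+1},\dots,P_{j+a}$, find the node whose neighbors have the largest total weight, breaking ties by label. Add these $a$ nodes to $U$.
> 3. Add the first node of each remaining pool and return $U$.

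**Computational complexity.** Each candidate is scored once. The algorithm uses $O(K^2n+|A|)$ operations and evaluations of $\Delta_{i,j}$, where $|A|$ is the number of edges.

### 4.2 Welfare Analysis

All proofs are in the Supplement. Theorems 1–3 use only Assumptions 1 and 2.

**Theorem 1.** $\max_S\Phi(S)=\mathrm{OPT}+o_{\mathbb P}(1)$.

**Theorem 2.** For fixed $K$, Algorithm 1 has gain at least $\mathrm{ALG}-3/\sqrt K-o_{\mathbb P}(1)$. It is stable if $np\le n^{o(1)}$ and $B\ge n^{2/3}$.

The stability claim covers every nontrivial sparse case. If $np\le n^{o(1)}$ and $B<n^{2/3}$, then $Bp\to0$ and $\mathrm{OPT}\to0$.

**Theorem 3.** Fix $\varepsilon\in(0,1)$ and let $\kappa=(\varepsilon/12)^2$. Call an allocation *good* for a network if its gain there is at least $\mathrm{ALG}+\varepsilon$. There is $c=c(\varepsilon)>0$ such that, for all large $n$, every solver and every $\rho\in[1/\ell,1]$,
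$$\mathbb P\Big(S(A)\text{ is good for }A,\ \ S(A^\rho)\text{ is good for }A^\rho,\ \ |S(A)\setminus S(A^\rho)|\le\kappa B\Big)\le e^{-c\rho\ell}.$$
The bound is uniform over $p$ and the curves.

The proof follows a solver along one slowly changing path of networks. In any ordering of a good allocation, some final segment gains more than the number of ways to choose it can explain. We keep a stack of such segments, cutting it back and rebuilding its top at every step. The stack is forced to grow until it violates a first-moment bound.

**Corollary 1.** (a) Every stable solver has gain at most $\mathrm{ALG}+o_{\mathbb P}(1)$.

(b) Let $f(A,\omega)\in\mathbb R^n$ be a polynomial of degree $o(\ell)$ in $A$, with $\mathbb E\|f\|_2^2=O(B)$. Let $\bar f$ be its coordinatewise clipping to $[0,1]$. With probability $1-o(1)$, no good allocation $S$ satisfies $\|\bar f-\mathbf 1_S\|_2^2\le\kappa B/9$.

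The argument also applies to a nonadditive reward that counts links between treated nodes.

**Corollary 2.** Under Assumption 2, the allocation of a stable solver on $G(n,1/2)$ spans at most
$$\tfrac12\tbinom B2+\big(\tfrac{\sqrt2}3+o_{\mathbb P}(1)\big)B^{3/2}\sqrt L$$
edges.

The first-moment bound for all allocations has $1/2$ in place of $\sqrt2/3$. The ratio $2\sqrt2/3$ is the one attained for submatrices by Gamarnik and Li (2018).

### 4.3 Regret Analysis

Consider the shared-parameter model $\mu_i=\mu$, $\gamma_i(k)=\theta_{\min(k,D)}$, with $D\ge1$ fixed. The prior on $(\mu,\theta)$ is standard normal. Each node's reward is observed with independent standard normal noise. The quantities $\Phi$, OPT and ALG scale linearly, so they are defined for every $\theta$.

**Theorem 4.** Suppose Assumption 2 holds and $Bp\to\beta\in(0,\infty)$. Then $\mathbb E[\mathrm{OPT}-\mathrm{ALG}]$ converges to a constant $\Gamma>0$. For any sequence of rounds $t=t_n\ge2$:

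(a) Thompson sampling with Algorithm 1 as its solver has
$$\mathrm{Reg}(t)\le\big(\Gamma+O(K^{-1/2})+o(1)\big)\sqrt{2n\ell}.$$

(b) Every policy whose solver in round $t$ is stable, even one that knows $\theta$, has
$$\mathrm{Reg}(t)\ge(\Gamma-o(1))\sqrt{2n\ell}.$$

**Comparison with earlier approaches.**

- **Exact maximization.** Gleich et al. (2025) state a regret bound of order $D\sqrt{nT}\log(nT)$ over $T$ rounds. With any stable solver, regret is instead linear in $T$.
- **Approximation ratios.** Random assignment is within $o(n)$ of the optimal total reward here. A constant-factor guarantee therefore says nothing about the gain from seeing the network.
- **Trees of solutions.** The branching method of Huang and Sellke (2025a) requires concentrated overlaps between outputs. Theorem 3 needs only a path with small steps.

## 5 EXAMPLES

**Linear spillovers.** By Cauchy–Schwarz, $\mathrm{ALG}\le\mathrm{OPT}$, with equality exactly when all $v_j$ agree. By the proof of Lemma 1, this happens exactly when every $\gamma_i$ is affine on $\{0,\dots,B\}$.

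**Coverage.** Let $\gamma_i(k)=\mathbf 1\{k\ge1\}$ and $Bp\to\beta\in(0,\infty)$. Then $v_j=p(1-p)^{2B-j}$, and
$$\frac{\mathrm{ALG}}{\mathrm{OPT}}\to\sqrt{\frac{\tanh(\beta/4)}{\beta/4}}.$$
The ratio is about $0.99$ at $\beta=1$ and $0.87$ at $\beta=4$.

**Thresholds.** Let $\gamma_i(k)=\operatorname{sign}(k-Bp)$ with $Bp(1-p)\to\infty$. The central limit theorem gives $\sum_{j\le qB}v_j\to\frac2\pi\arcsin q$. The slopes converge by convexity, so the ratio tends to $\sqrt{2/\pi}\int_0^1(1-q^2)^{-1/4}dq\approx0.956$.

**Rough curves.** Let $\gamma_i(k)=(-1)^k$, with $p\le1/2$ and $Bp\to\infty$. Then $|\gamma_{i,j}|=(1-2p)^{B-j}$, so $\mathrm{OPT}\to1$ and $\mathrm{ALG}\to0$.

## 6 CONCLUSION

For scarce treatments on random networks, the sequence $v_1,\dots,v_B$ determines both the value of network data and the part that stable algorithms can realize. A linear-time rule realizes that part.

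The lower bound does not cover every polynomial-time algorithm. The formulas are first-order as $B/n\to0$, so they do not give exact values at budgets such as $n/5$. Such budgets, and networks with communities, remain open.

# Supplementary Materials

## S1 Preliminary Estimates

Write $V_j=v_1+\dots+v_j$. We use $B=o(\ell)$, $\ell=o(n)$, $|P|=o(n)$, $\log m=(1+o(1))L$, and
$$\log\tbinom ns\le s\log(en/s)\le sL+B.\tag{1}$$

We also use McDiarmid's inequality in the following form. If $X$ is a function of at most $n$ independent variables, each of which can change it by at most $2/\sqrt{2n\ell}$, then
$$\mathbb P\big(\pm(X-\mathbb EX)\ge y\big)\le e^{-\ell y^2}\qquad(y\ge0).\tag{2}$$

**Lemma 1.** We have $v_1\le\dots\le v_B$ and $V_B\le1$. Also, $p(1-p)\Delta_{i,j}(k)^2\le1/(B-j+1)$.

*Proof.* Let $\xi_1,\xi_2,\dots$ be independent Bernoulli$(p)$ variables with partial sums $N_j$. The martingale $\gamma_{i,j}(N_j)$ has increments
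$$(\xi_j-p)\Delta_{i,j}(N_{j-1}).\tag{3}$$
Hence $V_B=n^{-1}\sum_i\operatorname{Var}\gamma_i(N_B)\le1$. The sequence $\Delta_{i,j}(N_{j-1})$ is also a martingale, so its second moments increase.

For the last claim, apply Bessel's inequality to $\gamma_i(k+N_{B-j+1})$. Its inner product with each of the $B-j+1$ orthonormal variables $(\xi_s-p)/\sqrt{p(1-p)}$ is $\sqrt{p(1-p)}\,\Delta_{i,j}(k)$. ∎

A *row statistic* is a variable $X=(2n\ell)^{-1/2}\sum_if_i$, together with a fixed set $W$ of $O(B)$ nodes, such that:

- for $i\in W$, we have $|f_i|=O(1)$;
- for $i\notin W$, $f_i$ is a mean-zero function of the pairs joining $i$ to $W$, and $\mathbb Ee^{c_0|f_i|}=O(1)$ for a fixed $c_0>0$.

The $f_i$ may involve several coupled networks, provided that different pairs of nodes evolve independently. Put $\sigma^2(X)=n^{-1}\sum_{i\notin W}\mathbb Ef_i^2$.

**Lemma 2.** (a) Uniformly over row statistics with given implicit constants,
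$$\log\mathbb Ee^{2\ell X}=\ell\big(\sigma^2(X)+o(1)\big).$$

(b) Fix $\zeta>0$. In a family of at most $e^{\ell(1+o(1))}$ such statistics with $\sigma(X)\le s\le1$, all satisfy $|X|\le s+\zeta$ with probability $1-e^{-\Omega(\ell)}$.

*Proof.* Let $x=\sqrt{2\ell/n}\to0$. The terms with $i\notin W$ are independent, and $\log\mathbb Ee^{xf_i}=x^2\mathbb Ef_i^2/2+O(x^3)$. The total error is $O(nx^3+Bx)=o(\ell)$, which proves (a).

For (b), apply (a) to $\pm X/(s+\zeta)$. Markov's inequality and a union bound give failure probability at most $\exp\{\ell(s^2/(s+\zeta)^2-1+o(1))\}$. ∎

We will compute $\sigma^2$ from the following consequence of (3). Let $U\subset U'$ and $i\notin U'$. The $i$th summand of $\Phi(U')-\Phi(U)$ has mean zero given all pairs joining $i$ to nodes outside $U'\setminus U$. Moreover,
$$V_{|U'|}-V_{|U|}-o(1)\le\sigma^2\big(\Phi(U')-\Phi(U)\big)\le V_{|U'|}-V_{|U|}.\tag{4}$$

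For $U\subset P$, let $\Phi^\circ(U)$ be the gain with the sum restricted to $i\notin P$. It also satisfies (4). If $S\subset P$ is chosen using only edges between $P$ and its complement, then
$$\Phi(S)=\Phi^\circ(S)+o_{\mathbb P}(1).\tag{5}$$
Indeed, given $S$, the summands for $i\in P\setminus S$ are independent, bounded and centered. Those for $i\in S$ total $O(B)$.

## S2 Proofs of the Main Results

### S2.1 Proof of Theorem 1

Lemma 2(b) gives $\max_S|\Phi(S)|\le\mathrm{OPT}+o_{\mathbb P}(1)$. For the lower bound, we may pass to a subsequence on which $\mathrm{OPT}\to s>0$. Following Frieze (1990), we combine a second moment with concentration.

Fix $0<\lambda<1/s$ and $\zeta>0$. Call an allocation $S\subset P$ *typical* if
$$|\Phi^\circ(U)-\lambda V_{|U|}|\le\zeta\quad\text{for every }U\subset S.$$

**Step 1: One allocation.** Let $\mathbb Q$ have density proportional to $e^{2\ell\lambda\Phi^\circ(S)}$. Lemma 2(a) and (4) give
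$$\mathbb E_{\mathbb Q}\exp\{\pm2\ell\zeta(\Phi^\circ(U)-\lambda V_{|U|})\}\le e^{\ell(\zeta^2+o(1))}.$$
Each $U$ therefore violates typicality with $\mathbb Q$-probability at most $e^{-\ell(\zeta^2-o(1))}$. There are $2^B=e^{o(\ell)}$ subsets, so $\mathbb Q(S\text{ typical})\to1$. Undoing the change of measure,
$$\mathbb P(S\text{ typical})\ge\exp\{-\ell(\lambda^2V_B+2\lambda\zeta+o(1))\}.$$

**Step 2: Two allocations.** Suppose $|S\cap S'|=j$. The statistic $X=\Phi^\circ(S)+\Phi^\circ(S')-\Phi^\circ(S\cap S')$ has $\sigma^2(X)=2V_B-V_j+o(1)$. If both allocations are typical, then $X\ge\lambda(2V_B-V_j)-3\zeta$. By Lemma 2(a) applied to $\lambda X$, this has probability at most
$$\exp\{-\ell(\lambda^2(2V_B-V_j)-6\lambda\zeta-o(1))\}.$$
The fraction of pairs with overlap $j$ is at most $2^Bm^{-j}=e^{-\ell(j/B-o(1))}$. Lemma 1 gives $\lambda^2V_j\le\lambda^2V_B\,j/B\le j/B$. The second moment inequality now shows that a typical allocation exists with probability at least $e^{-\ell(10\lambda\zeta+o(1))}$.

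**Step 3: Concentration.** The variable $\max_{S\subset P}\Phi^\circ(S)$ satisfies (2) as a function of the rows $(A_{iv})_{v\in P}$, $i\notin P$. By Step 2, its mean is at least $\lambda V_B-\zeta-\sqrt{10\lambda\zeta}-o(1)$. It differs from its mean by $o_{\mathbb P}(1)$. Apply (5), let $\zeta\downarrow0$, and then let $\lambda\uparrow1/s$. ∎

### S2.2 Proof of Theorem 2

Let $u_j\in P_j$ be the selected nodes and let $U_j=\{u_1,\dots,u_j\}$. Write $j^*$ for the first index in the stage containing $j$. For $j\le J$, Lemma 1 gives
$$Bp(1-p)\Delta_{i,j}(k)^2\le K.\tag{6}$$

**Step 1: Linearization.** Define
$$\Lambda=\frac1{\sqrt{2n\ell}}\sum_{i\notin P}\sum_{j\le J}(A_{iu_j}-p)\,\Delta_{i,j^*}\big(k_i(U_{j^*-1})\big).$$
First regard $u_1,\dots,u_J$ as fixed. Each inner sum $f_i$ is a martingale with increments at most $2$ in absolute value and total conditional variance at most $K$. Hence $\mathbb Ee^{\pm f_i/2}\le e^{K/4}$, and $\Lambda$ is a row statistic. By (3) and the martingale property of $\Delta_{i,j}$,
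$$\sigma^2\big(\Phi^\circ(U_J)-\Lambda\big)\le\sum_{j\le J}(v_j-v_{j^*})\le av_J\le1/K.$$
There are $m^J\le e^\ell$ possible selections. Lemma 2(b) therefore gives $\Phi^\circ(U_J)\ge\Lambda-K^{-1/2}-o_{\mathbb P}(1)$ for the actual selection.

**Step 2: One stage.** Fix a stage with first index $j$, and pass to a subsequence on which $Bv_j\to s^2$. Put
$$Q=\frac{Bp(1-p)}n\sum_{i\notin P}\Delta_{i,j}\big(k_i(U_{j-1})\big)^2.$$
By (6), Hoeffding's inequality and a union bound over the $e^{o(n)}$ selections, $Q=s^2+o_{\mathbb P}(1)$.

Condition on the edges from earlier pools to nodes outside $P$, with $Q=s^2+o(1)$. The candidates $v$ of this stage have independent, identically distributed scores
$$Z_v=\sqrt{\frac B{2nL}}\sum_{i\notin P}(A_{iv}-p)\Delta_{i,j}\big(k_i(U_{j-1})\big).$$
The algorithm maximizes $Z_v$ in each pool. We have $\mathbb EZ_v^2=Q/(2L)\to0$. Each summand of $2LZ_v$ is uniformly $o(1)$, so
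$$L^{-1}\log\mathbb Ee^{2L\lambda Z_v}\to\lambda^2s^2\qquad\text{for every real }\lambda.$$
If $s>0$, the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) turns this limit into $\mathbb P(Z_v>x)=e^{-L(x^2/s^2+o(1))}$ for $x>0$. A pool has $e^{L(1-o(1))}$ candidates, so its maximum exceeds any $x<s$ with probability tending to one.

The shortfall $(s-\max_vZ_v)_+$ is at most $s+|Z_{v_0}|$ for any fixed candidate $v_0$. Its expectation therefore tends to zero, also when $s=0$.

**Step 3: Summation.** Since $\Lambda=B^{-1}\sum_{j\le J}Z_{u_j}$ and there are boundedly many stages, Markov's inequality gives
$$\Lambda\ge B^{-1/2}\sum_{j\le J}\sqrt{v_{j^*}}-o_{\mathbb P}(1)\ge B^{-1/2}\sum_{j\le J-a}\sqrt{v_j}-o_{\mathbb P}(1).$$
By Cauchy–Schwarz, the omitted terms of ALG total at most $\sqrt{(B-J+a)/B}\le\sqrt{2/K}$ for large $n$.

The last $B-J$ nodes are fixed in advance. Thus $\Phi^\circ(U_B)-\Phi^\circ(U_J)$ is conditionally centered, and it is $o_{\mathbb P}(1)$ by (2). Step 1 and (5) now prove the bound on the gain.

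**Step 4: Stability.** Suppose two networks with maximum degree at most $d\ge1$ differ in $x$ pairs, and that $y$ pools have produced different choices so far. At most $2x+2dy$ weights differ, so at most $2x+d(2x+2dy)$ candidates have different neighbor totals. One stage therefore multiplies $x+y$ by at most $5d^2$.

Take $\rho=n^{-1/2}$. With high probability, $d\le n^{o(1)}$ and $x\le n^{1/2+o(1)}$. The outputs then differ in at most $x(5d^2)^{K^2}=o(B)$ nodes, while $\rho\ell\to\infty$. ∎

### S2.3 Proof of Theorem 3

**Step 1: A path of networks.** Fix an even integer $M\ge24\kappa^{-6}$, and set
$$H=\lceil\rho^{-1}\log(1/\kappa)\rceil,\qquad N=MH.$$
Then $N=O(1/\rho)=O(\ell)$. Let $A_{-H},\dots,A_N$ be the stationary chain that resamples each pair with probability $\rho$ at each step. Write $\Phi_t$ for the gain in $A_t$, and $S_t=S(A_t)$.

Let $\mathcal G$ be the event that $S_0,\dots,S_N$ are good for their networks and that $|S_t\setminus S_{t-1}|\le\kappa B$ for $1\le t\le N$. Let $\pi$ be the probability in the theorem.

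Given $\omega$, multiply the transition kernel by the indicator that both outputs are good and close. The resulting operator $\mathcal K$ is self-adjoint on $L^2(G(n,p))$. Since $N$ is even, the spectral theorem and Jensen's inequality give $\langle1,\mathcal K^N1\rangle\ge\langle1,\mathcal K1\rangle^N$. Averaging over $\omega$ and using Jensen's inequality again,
$$\mathbb P(\mathcal G)\ge\pi^N.$$
It therefore suffices to prove $\mathbb P(\mathcal G)\le e^{-\Omega(\ell)}$. All implicit constants below depend only on $\varepsilon$.

**Step 2: Weights and ladders.** For $0\le j<j'\le B$, let $w(j,j')$ be the number
$$\sqrt{\frac{B(V_{j'}-V_j)}{j'-j}}$$
clipped to $[\kappa,\kappa^{-2}]$. Since $V_B\le1$,
$$\frac{V_{j'}-V_j}{w(j,j')^2}\le\frac{j'-j}B+\kappa^4.\tag{7}$$

**Lemma 3.** Let $0\le j_0<\dots<j_r=B$ have gaps at most $\kappa B$. The weights $w_s=w(j_{s-1},j_s)$ are nondecreasing, and
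$$\sum_sw_s\frac{j_s-j_{s-1}}B\le\mathrm{ALG}+3\sqrt\kappa.$$

*Proof.* Monotonicity follows from Lemma 1. Clipping adds at most $\kappa$ to the sum, so consider the unclipped weights. Put $b=\lfloor\kappa B\rfloor$.

If $j_s\le B-b$, the weight is at most $\sqrt{Bv_{j+b}}$ for each $j\in(j_{s-1},j_s]$. These intervals contribute at most ALG in total. The other intervals lie among the last $2b$ indices and contribute at most $\sqrt{2\kappa}$ by Cauchy–Schwarz. ∎

A *rung* $(t,C,R)$ consists of a time $0\le t\le N$, a *context* $C$, and a nonempty *block* $R$ disjoint from $C$. We require $|R|\le\kappa B$ and $|C|+|R|\le B$. Its *surplus* is
$$g=\frac{\Phi_t(C\cup R)-\Phi_t(C)}{w(|C|,|C|+|R|)}-\frac{|R|}B-\kappa^4.$$
A *ladder* is a sequence of rungs with disjoint blocks, in which each context lies in the union of the earlier blocks.

**Step 3: Two probability estimates.**

**Lemma 4.** With probability $1-e^{-\Omega(\ell)}$, every ladder with $M$ rungs has total surplus at most $1-M\kappa^4/2$.

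*Proof.* Fix a ladder whose blocks contain $uB$ nodes in all. Let $X$ be the sum of the first terms of its surpluses. This is a row statistic, with $W$ the union of the blocks.

For $i\notin W$, reveal the entire trajectories of the pairs joining $i$ to each block, one block at a time. The contributions of successive rungs are martingale differences, even though they may use different times. Thus (4) and (7) give $\sigma^2(X)\le u+M\kappa^4$.

A violation means $X>u+M\kappa^4/2+1$. By Lemma 2(a), this has probability at most $e^{-\ell(u+2-o(1))}$.

For given block sizes, (1) allows at most $e^{\ell u+MB}$ choices of blocks. The sizes, contexts and times have at most $B^M2^{M^2B}(N+1)^M=e^{o(\ell)}$ choices. A union bound finishes the proof. ∎

**Lemma 5.** Fix $0\le t\le N$. Let $F$ be a set of at most $MB$ nodes determined by $\omega$ and the networks up to time $t-H$. With probability $1-e^{-\Omega(\ell)}$,
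$$\Phi_t(U)\le5\sqrt\kappa\qquad\text{whenever }|U|\le B\text{ and }|U\setminus F|\le\kappa B.$$

*Proof.* Omit the summands with $i\in U$, which total $o(1)$. Let $\bar\Phi(U)$ be the conditional expectation of the rest given the past up to time $t-H$.

Over $H$ steps, the chain multiplies a product of $k$ distinct centered edge indicators by $(1-\rho)^{Hk}\le\kappa^k$ in conditional expectation. These products form an orthogonal basis. Hence $\bar\Phi(U)$ is a row statistic with $\sigma\le\kappa$. By Lemma 2(b), $\bar\Phi(U)\le2\kappa$ for all $|U|\le B$, with the required probability.

Now condition on the past. By (1), there are at most $2^{MB}e^{\ell(\kappa+o(1))}$ eligible sets. By (2), each exceeds its conditional mean by $2\sqrt\kappa$ with probability at most $e^{-4\kappa\ell}$. A union bound proves the claim. ∎

**Step 4: Building a long ladder.** We construct a ladder at each time, using only information available then. It will satisfy two invariants:

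1. Its blocks cover $S_t$.
2. Each of its initial segments has total surplus at least $-10\kappa^{-2}$.

We stop the construction if a condition in $\mathcal G$ fails at the current time, or if one of the bounds (8) and (9) below fails.

By Lemma 2(b), with probability $1-e^{-\Omega(\ell)}$,
$$|\Phi_0(U)|\le2\qquad\text{for all }|U|\le B.\tag{8}$$
Split $S_0$ into at most $2/\kappa$ blocks of size at most $\kappa B$. Give each block time $0$ and, as context, the union of its predecessors. Every surplus is at least $-5/\kappa$, so the invariants hold.

At time $t\ge1$, put $e=\lceil t/H\rceil$. The update will leave the first $e$ rungs unchanged and produce at least $e+1$ rungs. By induction, the current ladder has $h\ge e$ rungs. Let $Y_j$ be the union of its first $j$ blocks, and define
$$U_j=S_t\cap Y_j\quad(e\le j\le h),\qquad U_{h+1}=S_t.$$
This chain grows by at most $\kappa B$ at each step. For the last step, use $S_{t-1}\subset Y_h$.

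If $e\ge2$, the set $Y_{e-1}$ has been fixed since time $(e-2)H\le t-H$. Apply Lemma 5 with $F$ equal to this set, taking $F=\emptyset$ if $e=1$ or if the construction had stopped by that time. Since $|U_e\setminus Y_{e-1}|\le\kappa B$, outside an event of probability $e^{-\Omega(\ell)}$ we have
$$\Phi_t(U_e)\le5\sqrt\kappa.\tag{9}$$
In particular, $U_e\ne S_t$.

*Thinning the chain.* Start with $i_0=e$. While $U_{i_s}\ne S_t$, let $i_{s+1}$ be the largest index with $|U_{i_{s+1}}\setminus U_{i_s}|\le\kappa B$. Each increment is nonempty, and any two consecutive increments total more than $\kappa B$. The process therefore reaches $S_t$ after $r$ steps, with $1\le r\le3/\kappa$.

Consider the rungs
$$\big(t,\ U_{i_{s-1}},\ U_{i_s}\setminus U_{i_{s-1}}\big),\qquad s=1,\dots,r,$$
with weights $w_s$ and surpluses $g_s$. The gains telescope. By Lemma 3, (9) and the goodness of $S_t$,
$$\sum_sw_sg_s\ge\Phi_t(S_t)-\Phi_t(U_e)-\mathrm{ALG}-3\sqrt\kappa-r\kappa^2\ge\varepsilon-8\sqrt\kappa-3\kappa>0.$$

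*Choosing the cut.* Let $G_s=g_s+\dots+g_r$ and $w_0=0$. Summation by parts gives
$$\sum_sw_sg_s=\sum_s(w_s-w_{s-1})G_s.$$
The coefficients are nonnegative, so the largest $G_s$, say $G_{s^*}$, is positive. By maximality,
$$g_{s^*}+\dots+g_s\ge0\qquad\text{for all }s^*\le s\le r.\tag{10}$$

*Rebuilding.* Keep the first $i_{s^*-1}$ old rungs, discard the others, and append the new rungs $s^*,\dots,r$. Here $e\le i_{s^*-1}\le h$.

The appended blocks partition $S_t\setminus Y_{i_{s^*-1}}$, and each of their contexts lies in earlier blocks. The result is thus a ladder covering $S_t$. It keeps the first $e$ rungs and has at least $e+1$. By (10), the second invariant is preserved.

**Step 5: Contradiction.** Suppose $\mathcal G$ occurs, (8) holds, and (9) holds at every step. At time $N$ the ladder has more than $M$ rungs. Its first $M$ rungs have total surplus at least
$$-10\kappa^{-2}>1-M\kappa^4/2,$$
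so the conclusion of Lemma 4 fails. Hence $\mathbb P(\mathcal G)\le(N+2)e^{-\Omega(\ell)}=e^{-\Omega(\ell)}$. ∎

### S2.4 Proofs of the Corollaries

**Corollary 1.** The resampling operator is positive semidefinite and fixes constants. Thus an event of probability $q$, depending on the network and seed, holds for both $A$ and $A^\rho$ with probability at least $q^2$. Theorem 3 gives
$$\mathbb P(S(A)\text{ is good})^2\le\mathbb P\big(|S(A)\setminus S(A^\rho)|>\kappa B\big)+e^{-c\rho\ell},\tag{11}$$
which proves (a).

For (b), let the solver return a good allocation close to $\bar f$ whenever one exists, and let $q$ be the probability that one does. Choose $\rho$ with $\rho\ell\to\infty$ and $\rho\deg f\to0$. The orthogonal expansion used in Lemma 5 gives
$$\mathbb E\|\bar f(A)-\bar f(A^\rho)\|_2^2\le2\rho(\deg f)\,\mathbb E\|f\|_2^2=o(B).$$
Suppose both allocations exist and $|S(A)\setminus S(A^\rho)|>\kappa B$. The triangle inequality gives $\|\bar f(A)-\bar f(A^\rho)\|_2\ge(\sqrt2-2/3)\sqrt{\kappa B}$, an event of probability $o(1)$. By Theorem 3, $q^2=o(1)$. ∎

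**Corollary 2.** Redefine
$$\Phi(U)=\Big(2\ell\tbinom B2\Big)^{-1/2}\sum_{\{u,v\}\subset U}(2A_{uv}-1),\qquad v_j=(j-1)\Big/\tbinom B2.$$
The $v_j$ are increasing with sum $1$, and $\mathrm{ALG}\to2\sqrt2/3$. Section S2.3 otherwise uses the form of $\Phi$ only in (8) and Lemmas 4 and 5, which we now check.

The inequality $\cosh x\le e^{x^2/2}$ gives $\mathbb Ee^{\pm2\ell\Phi(U)}\le e^\ell$, which implies (8). Each pair of nodes contributes to at most one rung of a ladder. The variable $X$ in Lemma 4 is therefore a weighted sum of independent signs, and (7) gives $\mathbb Ee^{2\ell X}\le e^{\ell(u+M\kappa^4)}$, as required.

In Lemma 5, the conditional mean is $(1-\rho)^H\Phi_{t-H}(U)$, which is at most $2\kappa$ by (8) at time $t-H$. Hoeffding's inequality over the pairs in $U$ gives the same tail as (2).

Theorem 3 and (11) therefore hold for this $\Phi$. Converting the gain to an edge count proves the claim. ∎

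### S2.5 Proof of Theorem 4

**The constant.** Let $\Pi$ be a Poisson process of rate $\beta$, and write $\gamma(k)=\theta_{\min(k,D)}$. Poisson approximation gives
$$Bv_{\lceil qB\rceil}\to\varphi(q):=\beta\,\mathbb E\Big[\mathbb E\big[\gamma(\Pi_1+1)-\gamma(\Pi_1)\mid\Pi_q\big]^2\Big]$$
for fixed $\theta$ and $0<q\le1$. Since $Bv_j=O(\|\theta\|_\infty^2)$, dominated convergence yields
$$\Gamma=\mathbb E_\theta\bigg[\Big(\int_0^1\varphi\Big)^{1/2}-\int_0^1\sqrt\varphi\bigg].$$
Almost surely the increments of $\gamma$ are not constant, so the continuous function $\varphi$ has $\varphi(1)>\varphi(0)$. Hence $\Gamma>0$.

**Integrability.** The direct effect $\mu B$ is the same for all allocations. Write $\Phi(S)=\langle x(S),\theta\rangle$, where $x_k(S)$ is the gain for the indicator of exposure level $k$. Put $X^*=\max_S\|x(S)\|_\infty$.

Lemma 2(a) and (1) give $\mathbb Ee^{2\ell X^*}\le e^{3\ell}$ for large $n$. All gains are thus dominated by $X^*\|\theta\|_1$, which is bounded in $L^2$. We may therefore apply Theorems 1 and 2 and inequality (11) conditionally on $\theta$, after rescaling, and take expectations.

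**Lower bound.** The round-$t$ network is independent of $\theta$ and the history, so the history can be placed in the seed. By (11), a stable solver has expected gain at most $\mathbb E\,\mathrm{ALG}+o(1)$. The best allocation has expected gain $\mathbb E\,\mathrm{OPT}+o(1)$. This proves (b).

**Upper bound.** Every exposure level has positive limiting probability. Since $X^*=O_{\mathbb P}(1)$ and $\sqrt{n\ell}=o(n)$, with high probability each level contains $\Omega(n)$ untreated nodes in round 1, whatever allocation is used.

If level $k$ contains $n_k$ such nodes, the posterior variance of $\theta_k$ is at most $1/(1+n_k)$ in all later rounds. The Thompson sample $\tilde\theta$ therefore satisfies $\mathbb E\|\tilde\theta-\theta\|_1^2=o(1)$, uniformly in $t\ge2$.

The sample has the prior as its marginal law and is independent of the new network. By Theorem 2,
$$\mathbb E\langle x(S),\theta\rangle\ge\mathbb E\langle x(S),\tilde\theta\rangle-\mathbb E\big[X^*\|\tilde\theta-\theta\|_1\big]\ge\mathbb E\,\mathrm{ALG}-\frac{3\,\mathbb E\|\theta\|_\infty}{\sqrt K}-o(1).$$
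Subtracting from $\mathbb E\,\mathrm{OPT}+o(1)$ and multiplying by $\sqrt{2n\ell}$ proves (a). ∎
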